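\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\inW}{\mathit{inWeight}}

\begin{document}
\title{Removing Path Invariants from the Proof of Garg's Shortest Path Algorithms, with Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correctness proofs for Dijkstra's algorithm and its parallel variants usually track shortest paths that run through fixed vertices. We give a proof for Garg's algorithms $SP_1$, $SP_2$, $SP_3$ and $SP_4$ that tracks no paths. It rests on one inequality: the upper bounds kept by an algorithm become lower bounds when they are capped at a suitable threshold. The proof allows any nonnegative edge weights.

As printed, $SP_3$ and $SP_4$ can return wrong answers, and we correct one line in each. We then obtain the stated bounds for graphs with $n$ vertices and $e$ edges in which each non-source vertex has an incoming edge. $SP_1$ and $SP_2$ take $O(e+n\log n)$ time with Fibonacci heaps, $O(e)$ time on acyclic graphs, and $O(e)$ time on unweighted graphs if the priority queue is an array of buckets. The corrected $SP_3$ takes $O(n+e\max(\log n,\Delta))$ time for maximum in-degree $\Delta$. The corrected $SP_4$ takes $O(n\log\log n)$ time and $O(ne)$ work on a common-CRCW PRAM with $e$ processors.
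\end{abstract}

\section{Introduction}

Given a weighted directed graph and a source $v_0$, the single source shortest path problem asks for the least weight $\cost[x]$ of a path from $v_0$ to each vertex $x$. Dijkstra's algorithm \cite{dijkstra} keeps an upper bound $D[x]$ on this value and declares one bound final, or \emph{fixes} one vertex, per iteration. Garg \cite{garg} proposed four algorithms that can fix many vertices per iteration. $SP_1$ counts the incoming edges that remain to be relaxed, and $SP_2$ also looks at their weights. $SP_3$ keeps a lower bound $C[x]$ and fixes $x$ when the two bounds meet. $SP_4$ uses both bounds while relaxing edges in the manner of Bellman and Ford. The main result of \cite{garg}, stated there as Theorems 1, 2, 3, 5 and 6, is that these algorithms are correct and meet certain time bounds.

The original argument goes through eight lemmas. Its central invariant says that $D[x]$ is the cost of a best path to $x$ whose earlier vertices are all fixed. It then uses a minimal counterexample for the predecessor rule, an induction to show that reachable vertices are discovered, a cut argument for the global lower bound, and another path decomposition for the threshold rule. The invariant does not hold in $SP_4$, which also relaxes edges out of non-fixed vertices.

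We need neither this invariant nor these four arguments. We show by a telescoping sum that
\[
\min(D[x],t)\le \cost[x]\le D[x]
\]
for a threshold $t$ determined at the start of each iteration. Hence labels below $t$ are exact, vertices with labels above $t$ cost at least $t$, and the output is correct because $t=\infty$ at the end. Each remaining rule takes one application of Bellman's equation. The same proof serves the label-setting algorithms and the label-correcting one, and it does not need the strictly positive weights assumed in \cite{garg}.

Rules for fixing vertices early have been studied by several authors. The threshold rule and a rule based on incoming weights are the out-version and in-version of Crauser et al.\ \cite{crauser}. Goldberg's caliber lemma \cite{goldberg} is a rule of the second kind, and our step for $SP_2$ is the usual last-edge argument for such rules. The closest unified treatment is by Kainer and Tr\"aff \cite{kt}, who strengthen both versions and justify them within one generic algorithm. They keep the invariant on paths through fixed vertices and analyze the shape of a shortest path separately for each rule. Their analysis does not cover stored lower bounds or label correction. Wang's recent proof of Dijkstra's algorithm \cite{wang} also splits a path at its first non-fixed vertex.

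Our tools are classical. Bounding distances from below by a feasible potential is linear programming duality. Capped labels serve as potentials in minimum cost flow algorithms that stop Dijkstra's algorithm early \cite[Ch.~9]{amo}. Our contribution is to apply the cap to arbitrary labels, so that it accounts for all four algorithms, and to correct the places where the printed algorithms use an invalid bound.

To summarize, we prove correctness and all the time bounds of the five theorems, with three changes. In $SP_3$ we replace one read of the heap by a value already computed. In $SP_4$ we repeat one step. For the linear bound on unweighted graphs we store the priority queue in buckets. In each case we give an example on which the claim fails for the printed version. Garg also compares the iterations and heap operations of separate runs of different algorithms. Those comparisons are not part of the five theorems, and we do not claim them.

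\section{Background and Notation}

The graph $(V,E,w)$ has $n\ge2$ vertices, $e$ edges and nonnegative real weights. Each vertex has arrays of its incoming and outgoing edges. As in \cite{garg}, there are no loops or parallel edges, and each vertex other than $v_0$ has an incoming edge, so $n\le e+1$. An unreachable vertex has cost $\infty$, and the minimum of the empty set is $\infty$. Every edge satisfies $\cost[v]\le\cost[u]+w[u,v]$. Considering the last edge of a path gives Bellman's equation \cite{bellman}: for $k\ne v_0$,
\begin{equation}\label{eq:bellman}
\cost[k]=\min\{\cost[v]+w[v,k] \mid (v,k)\in E\}.
\end{equation}

All four algorithms start with the \emph{label} $D[v_0]=0$, all other labels $\infty$, and no vertex fixed. An edge $(u,v)$ is \emph{tense} if $D[v]>D[u]+w[u,v]$. Labels change only through the operation
\[
\mathit{relax}(u,v):\quad D[v]:=\min(D[v],\,D[u]+w[u,v]),
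\]
which is applied only when $v$ is non-fixed. This operation preserves $D[v_0]=0$ and $D\ge\cost$, so both always hold.

The array $C$ starts at zero and is used only by $SP_3$ and $SP_4$. We call a state
\begin{itemize}
\item \emph{sound} if $C\le\cost$, and $D[x]=\cost[x]$ for every fixed $x$;
\item \emph{closed} if no edge from a fixed vertex to a non-fixed vertex is tense.
\end{itemize}
The initial state has both properties. Closedness at the start of each iteration will be evident from the code. Thus each correctness proof is an induction on the steps of the algorithm, showing that the state stays sound.

\section{The Common Step: Using Upper Bounds as Lower Bounds}

Our first lemma does not refer to any algorithm.

\begin{lemma}\label{lem:cap}
Let $D:V\to[0,\infty]$ have $D[v_0]=0$, and let $t\in[0,\infty]$. If $t\le D[u]+w[u,v]$ for every tense edge $(u,v)$, then $\min(D[x],t)\le\cost[x]$ for all $x$.
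\end{lemma}
\begin{proof}
Put $p[x]=\min(D[x],t)$. For any edge $(u,v)$, either $D[v]$ or $t$ is at most $D[u]+w[u,v]$, so $p[v]\le D[u]+w[u,v]$. Also $p[v]\le t+w[u,v]$. Hence $p[v]\le p[u]+w[u,v]$. Since $p[v_0]=0$, adding these inequalities along any path from $v_0$ to $x$ bounds $p[x]$ by the weight of that path.
\end{proof}

For a state of any of the algorithms, define
\begin{align*}
d&=\min\{D[u] \mid u \text{ non-fixed}\},\\
t&=\min\{D[u]+w[u,v] \mid (u,v)\in E,\ u \text{ non-fixed}\}.
\end{align*}
Then $d\le t$, because weights are nonnegative.

\begin{lemma}\label{lem:state}
In a sound and closed state, for every vertex $x$:\\
(a) if $D[x]\le t$, then $D[x]=\cost[x]$;\\
(b) if $D[x]\ge t$, then $\cost[x]\ge t$;\\
(c) if $x$ is non-fixed, then $\cost[x]\ge d$.\\
In particular, $D=\cost$ if $d=\infty$.
\end{lemma}
\begin{proof}
An edge $(u,v)$ into a fixed vertex is not tense, since
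\begin{equation}\label{eq:fixed}
D[v]=\cost[v]\le\cost[u]+w[u,v]\le D[u]+w[u,v].
\end{equation}
As the state is closed, every tense edge therefore leaves a non-fixed vertex. Lemma~\ref{lem:cap} gives $\min(D[x],t)\le\cost[x]\le D[x]$. All the claims follow from this and $d\le t$.
\end{proof}

From now on, $d$ and $t$ denote the values at the \emph{start} of the current iteration of the outer loop. The conclusions of (b) and (c) concern true costs, so they remain valid throughout the iteration, in whatever order the edges are processed.

\section{Algorithm $SP_1$: Counting Incoming Edges}\label{sec:sp1}

Fig.~\ref{fig:sp1} restates $SP_1$. The set $R$ holds fixed vertices whose outgoing edges await processing. The set $Q$ holds vertices whose new labels have not yet been passed to the priority queue $H$.

\begin{figure}[htb]
\footnotesize
\begin{verbatim}
pred[k] := in-degree of k, for all k
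H := {v0 with key 0}; Q := {}; R := {}
while H is not empty do
  (j,d) := H.removeMin()
  if j is non-fixed then { fix(j); explore() }

procedure fix(k)
  mark k as fixed; add k to R

procedure explore()
  while R is not empty do
    take any z out of R
    forall (z,k) in E with k non-fixed:
      processEdge(z,k)
      if D[k] has dropped then add k to Q
  forall non-fixed k in Q:
    H.insertOrAdjust(k, D[k])
  Q := {}

procedure processEdge(z,k)
  pred[k] := pred[k] - 1; relax(z,k)
  if pred[k] = 0 then fix(k)
\end{verbatim}
\caption{Algorithm $SP_1$}\label{fig:sp1}
\end{figure}

We record three facts about this code. They also hold for $SP_2$ and $SP_3$, which use the same procedure \emph{explore}.
\begin{enumerate}
\item[(F1)] A vertex is fixed at most once, so an edge is processed at most once. A vertex enters $H$ only while non-fixed and is fixed by the time it leaves. Hence $H$ sees at most $n$ insertions, $n$ removals and $e$ key decreases.
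\item[(F2)] A processed edge $(v,k)$ is never tense again, because $v$ is fixed and $D[k]$ never grows. In a sound state it thus satisfies $D[k]\le\cost[v]+w[v,k]$.
\item[(F3)] Between iterations, $R$ and $Q$ are empty. So all edges from fixed to non-fixed vertices have been processed, and the state is closed. Also, the non-fixed vertices in $H$ are exactly those with finite labels, and their keys are their labels.
\end{enumerate}
By (F3), when the vertex removed from $H$ is non-fixed, the program variable $d$ agrees with our $d$.

\begin{theorem}\label{thm:sp1}
$SP_1$ ends with $D=\cost$. It takes $O(e+n\log n)$ time if $H$ is a Fibonacci heap, and $O(e)$ time on acyclic graphs. On unweighted graphs it takes $O(e)$ time if $H$ is an array of buckets.
\end{theorem}
\begin{proof}
A vertex fixed on removal from $H$ has label $d\le t$, which is exact by Lemma~\ref{lem:state}(a). If $\pred[k]$ reaches zero, then (F2) applies to every edge into $k$, so $D[k]\le\cost[k]$ by \eqref{eq:bellman}. The state therefore stays sound. By (F1), $H$ eventually empties. Then no non-fixed vertex has a finite label, and $D=\cost$ by Lemma~\ref{lem:state}.

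By (F1), the time spent outside $H$ is $O(e)$. A Fibonacci heap takes amortized time $O(1)$ per insertion or key decrease and $O(\log n)$ per removal \cite{ft}. This gives the first bound.

In an acyclic graph the first iteration fixes every vertex, so only $v_0$ ever enters $H$. Otherwise, let $k\neq v_0$ be the first vertex in topological order that it leaves non-fixed. All edges into $k$ have been processed by (F3), and the last of them made $\pred[k]$ zero, a contradiction.

With unit weights, every key is $0$ or $\cost[z]+1$ for a reachable $z$, and so lies in $\{0,\dots,n\}$. Following Dial \cite{dial}, keep a doubly linked list for each key, and find the minimum by advancing a pointer. By Lemma~\ref{lem:state}(c), an iteration that removes key $d$ writes only keys that are at least $d$. The pointer never has to move back, and $H$ costs $O(n+e)=O(e)$ in total.
\end{proof}

\section{Algorithm $SP_2$: Bounding the Last Edge}

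$SP_2$ differs from $SP_1$ only in the procedure of Fig.~\ref{fig:sp2}. Here $\inW[k]$ is the least weight of an edge into $k$ other than the first one processed.

\begin{figure}[htb]
\footnotesize
\begin{verbatim}
procedure processEdge(z,k)
  if D[k] = infinity then
    inWeight[k] :=
      min { w[v,k] | (v,k) in E, v != z }
  pred[k] := pred[k] - 1; relax(z,k)
  if pred[k] = 0 or D[k] <= d + inWeight[k]
    then fix(k)
\end{verbatim}
\caption{Edge processing in $SP_2$}\label{fig:sp2}
\end{figure}

\begin{theorem}\label{thm:sp2}
All statements of Theorem~\ref{thm:sp1} hold for $SP_2$, with the same implementations of $H$.
\end{theorem}
\begin{proof}
Suppose that $D[k]\le d+\inW[k]$. By \eqref{eq:bellman}, it is enough to show $D[k]\le\cost[v]+w[v,k]$ for every edge $(v,k)$. For a processed edge this is (F2). For any other edge, $w[v,k]\ge\inW[k]$. Moreover, $v$ was non-fixed at the start of the iteration by (F3), so $\cost[v]\ge d$ by Lemma~\ref{lem:state}(c). Hence the new rule preserves soundness.

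Each $\inW[k]$ is computed at most once, in $O(e)$ total time. The rest of the proof of Theorem~\ref{thm:sp1} applies unchanged.
\end{proof}

In \cite{garg} the unweighted bound is derived from the claim that $SP_2$ becomes breadth-first search and bypasses $H$. This claim fails because $d$ does not advance while $R$ is explored. Take a path $v_0\to v_1\to\dots\to v_m$ and add edges $v_i\to a_i$, $a_i\to b_i$ and $b_i\to a_i$ for $1\le i\le m$, all of unit weight. The first iteration has $d=0$ and puts every $a_i$ in $H$ with key $i+1$. These $m$ distinct keys are then removed one by one. With the binary heap of the printed code this takes $\Omega(m\log m)$ time, the best case of heapsort on distinct keys \cite{ss}, although $e=4m$. Buckets give the linear bound without changing the algorithm's rules.

\section{Algorithm $SP_3$: Storing the Lower Bounds}

$SP_3$ and $SP_4$ propagate lower bounds by the operation $\mathit{raise}(k)$, defined as
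\[
C[k]:=\max\bigl(C[k],\ \min\{C[v]+w[v,k]\mid (v,k)\in E\}\bigr).
\]
For $k\ne v_0$ it preserves soundness by \eqref{eq:bellman}. Fixing a vertex with $C[k]=D[k]$ also preserves soundness, because $C\le\cost\le D$. Both algorithms fix $v_0$ first and raise only non-fixed vertices.

Fig.~\ref{fig:sp3} shows $SP_3$. It uses binary heaps $H$ and $G$ on the same set of vertices. The key of $u$ in $G$ is $D[u]$ plus the least weight of an edge leaving $u$. Every update of $H$ is mirrored in $G$, and \emph{fix} now also deletes its argument from both heaps if it is present. The marked line contains our correction: \cite{garg} has $H.\mathit{getMin}()$ there in place of $t$.

\begin{figure}[htb]
\footnotesize
\begin{verbatim}
insert v0 in H and G; Q := {}; R := {}
while H is not empty do
  t := G.getMin()
  while H is not empty and H.getMin() <= t do
    j := a vertex of least key in H
    C[j] := D[j]; fix(j)
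  explore()

procedure processEdge(z,k)
  relax(z,k)
  forall (v,k) in E with v non-fixed:
    C[v] := max(C[v], t)        // corrected
  raise(k)
  if C[k] = D[k] then fix(k)
\end{verbatim}
\caption{Algorithm $SP_3$, corrected}\label{fig:sp3}
\end{figure}

\begin{theorem}\label{thm:sp3}
The corrected $SP_3$ ends with $D=\cost$ in $O(n+e\max(\log n,\Delta))$ time, where $\Delta$ is the maximum in-degree.
\end{theorem}
\begin{proof}
By (F3), the program variable $t$ agrees with our $t$. The vertices taken from $H$ have exact labels by Lemma~\ref{lem:state}(a). Every vertex still non-fixed after that has label at least $t$, and so has cost at least $t$ by Lemma~\ref{lem:state}(b). Thus the marked line preserves soundness, as do the two lines after it. Each iteration fixes a vertex because $d\le t$. Once $H$ is empty, $D=\cost$ by Lemma~\ref{lem:state}.

Initialization takes $O(n+e)$ time. By (F1), there are $O(n+e)=O(e)$ heap operations of cost $O(\log n)$ each, and at most $e$ calls of \emph{processEdge} with $O(\Delta)$ further cost each.
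\end{proof}

To see that a correction is needed, consider the graph with
\begin{gather*}
w[v_0,a]=w[a,k]=3,\qquad w[v_0,b]=9,\\
w[a,b]=w[b,a]=w[b,k]=1.
\end{gather*}
Here $\cost[b]=4$ and $\cost[k]=5$. Run the printed algorithm, processing $(a,k)$ before $(a,b)$. If the minimum of an empty heap is read as $\infty$, the first iteration sets $C[b]=\infty$ and fixes $a$. If it is read as $0$, then $a$ is fixed in the second iteration, while $H$ still holds $b$ with key $9$. Either way, $C[b]\ge9$ when $k$ is first raised. So $C[k]=D[k]=6$, and $k$ is fixed with the wrong label.

The text of \cite{garg} intends the marked line to use the least value $\mu$ of $D[u]+w[u,v]$ over edges from currently fixed to currently non-fixed vertices. The heap $H$ need not contain this value during exploration. One may also correct the line by using $\mu$ itself. Indeed, Lemma~\ref{lem:cap}, applied to the array that equals $\cost$ on fixed vertices and $\infty$ elsewhere, shows that all non-fixed vertices cost at least $\mu$. A heap of these edges maintains $\mu$ in $O(e\log n)$ total time, since each edge enters and leaves it at most once. Theorem~\ref{thm:sp3} therefore holds for this version too.

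\section{Algorithm $SP_4$: Relaxing All Edges in Parallel}

Fig.~\ref{fig:sp4} shows $SP_4$. The relaxations in step 3 are simultaneous, and each vertex keeps the least value offered to it. Step 6 is our correction. Without it, a vertex can be fixed in step 5 before its final label has been passed on. For example, on the unit-weight path $v_0\to a\to b$, the first iteration of the printed algorithm fixes $v_0$ and $a$. The loop then stops with $D[b]=\infty$.

\begin{figure}[htb]
\footnotesize
\begin{verbatim}
repeat  (each step in parallel)
  1. compute d and t
  2. forall x with D[x] <= t:
       mark x as fixed; C[x] := D[x]
  3. forall (x,y) in E with y non-fixed:
       relax(x,y)
  4. forall non-fixed y: C[y] := max(C[y], d)
     forall non-fixed y: raise(y)
  5. forall y with C[y] = D[y] < infinity:
       mark y as fixed
  6. execute step 3 again       // added
until no non-fixed vertex has a finite label
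   or no label changed in this iteration
\end{verbatim}
\caption{Algorithm $SP_4$, corrected}\label{fig:sp4}
\end{figure}

\begin{theorem}\label{thm:sp4}
The corrected $SP_4$ ends with $D=\cost$. On a common-CRCW PRAM with $e$ processors it takes $O(n\log\log n)$ time and $O(ne)$ work.
\end{theorem}
\begin{proof}
Step 6 leaves the state closed. Step 2 preserves soundness by Lemma~\ref{lem:state}(a), and the first line of step 4 does so by Lemma~\ref{lem:state}(c). We have already seen that the remaining operations preserve it. If the loop stops by its first condition, then $D=\cost$ by Lemma~\ref{lem:state}. If it stops by the second, then no edge into a non-fixed vertex is tense. By \eqref{eq:fixed} no edge at all is tense, and Lemma~\ref{lem:cap} with $t=\infty$ gives $D=\cost$.

Since $d\le t$, step 2 always fixes a new vertex, so there are at most $n$ iterations. Apart from constant work per vertex and edge, an iteration computes two global minima and three minima over the incoming edges of each vertex. On a common-CRCW PRAM, $m$ processors find the minimum of $m$ numbers in $O(\log\log m)$ time and $O(m)$ work \cite{jaja}. Here $m\le n^2$. With one processor per edge, an iteration thus takes $O(\log\log n)$ time and $O(e)$ work.
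\end{proof}

\section{Conclusions}

The correctness of $SP_1$, $SP_2$ and the corrected $SP_3$ and $SP_4$ follows from Bellman's equation and the inequality $\min(D,t)\le\cost$, for all nonnegative weights. The proof also explains both errors in the printed algorithms. A bound read from the labels of non-fixed vertices is justified when the state is closed. The printed $SP_3$ and $SP_4$ read such a bound while edges out of fixed vertices may still be tense.

\end{document}
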